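# Pattern Classification with Noisy Training Features and Clean Unlabeled Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-class pattern classification when the training features are corrupted by independent additive noise and the patterns to be classified are noise free. For normal noise, deconvolution classifiers converge at logarithmic rates. We show that much faster rates are possible if unlabeled clean patterns are used as data and the posterior probability lies in a known structured model. The features have a bounded density on a cube. The noise distribution is arbitrary and unknown. With $n$ noisy labeled and $n$ clean unlabeled patterns, one bandwidth-free rule has excess risk $O(\exp(-c\sqrt{\log n}))$ for decision trees and ReLU networks of fixed size. Apart from the value of $c$ this is optimal, already for trees with four leaves and known normal noise. If the density is also bounded away from zero, the rate is polynomial for every model with bounded semialgebraic scores and a bi-Lipschitz link. For uniformly piecewise analytic posteriors the rate is faster than every power of $1/\log n$. Logarithmic lower bounds return if the clean patterns are withheld, or if the posterior is only twice differentiable.

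## 1 Introduction

Labeled data are often of poorer quality than the data on which a classifier is eventually used. An archive of diagnosed cases may have been recorded with an older instrument, or perturbed before release, while new cases are measured accurately. Early studies of learning from distorted features are [1], [2]. Pawlak and Siu [1] proposed a deconvolution kernel classifier for known additive noise. For twice differentiable distributions and normal noise they reported the rate $1/\log n$, and they conjectured that much better rates are possible. They also raised the problems of choosing the classifier parameters and of assessing a classifier built from distorted data.

Later rate results for classification [4], [5] concern known noise whose characteristic function decays polynomially. For normal noise, logarithmic rates are optimal in nonparametric regression [3]. Even in parametric regression, the rates obtained in [6] depend on the smoothness of the regression function. This is a serious obstacle in pattern recognition, where common models have jumps and corners.

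The setting of [1] contains a source of information which the deconvolution rule does not use: the patterns submitted for classification form a clean unlabeled sample. We show that for structured posteriors this sample removes the logarithmic barrier, and with it the need to know the noise. The main tool is an inequality stating that a signed measure of bounded density, whose sign is determined by a few polynomials, cannot be too small at low frequencies.

Several ingredients have precedents. Hu and Ridder [7] use a sample from the marginal distribution of the true regressor in parametric measurement error models, by way of deconvolution. Clean unlabeled examples help in learning margin halfspaces under erasures [8]. Working only near the zero frequency, and cancelling unknown noise by cross multiplication, are ideas found in [9], [10].

The recovery of a decision region from its moments goes back to Chow [11]. Stable versions are known for regions given by one polynomial inequality [12]–[14]. There are also results for more general regions under special feature distributions, such as normal or uniform ones [12], [15]. We need arbitrary Boolean combinations of inequalities, under densities with no smoothness. To our knowledge neither such stability bounds nor the resulting rates have been available.

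### 1.1 The Classification Problem

Let $\theta\in\{\omega_1,\omega_2\}$ be the class of a feature vector $\mathbf X\in Q=[-1,1]^d$. Throughout, the distribution $\mu$ of $\mathbf X$ has a density bounded by $M$. Put $p(\mathbf x)=\mathbf P(\theta=\omega_1\mid \mathbf X=\mathbf x)$. A classifier $\psi$ has risk $R(\psi)=\mathbf P(\psi(\mathbf X)\ne\theta)$, and $R^*$ is the Bayes risk. If $\psi$ chooses $\omega_1$ exactly when $f(\mathbf x)\ge 1/2$, then [20]

$$R(\psi)-R^*\le 2\|f-p\|_{L^1(\mu)}.\tag{1.1}$$

We observe $n$ independent copies $(\theta_k,\hat{\mathbf X}_k)$ of $(\theta,\mathbf X+\varepsilon)$, where $\varepsilon$ is independent of $(\theta,\mathbf X)$. We also observe an independent unlabeled sample $\mathbf X'_1,\dots,\mathbf X'_m$ from $\mu$. When a batch of $m+1$ clean patterns is to be classified, each may be classified with the help of the other $m$.

Write $\phi_\sigma(\mathbf t)=\int e^{\mathrm i\mathbf t\cdot\mathbf x}d\sigma$ for a signed measure $\sigma$, and $\phi_\varepsilon$ for the characteristic function of the noise. By continuity, every noise distribution admits $\tau\in(0,1/d]$ such that

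$$|\phi_\varepsilon(\mathbf t)|\ge 1/2\quad\text{on }[-\tau,\tau]^d.\tag{1.2}$$

Our upper bounds depend on the noise only through $\tau$, and the rule does not use $\tau$. Thus $\varepsilon$ may have no moments, $\phi_\varepsilon$ may vanish outside a bounded set, and some features may be undistorted.

### 1.2 Models for the Posterior Probability

A model is a family $\mathcal F$ of measurable functions $Q\to[0,1]$. We consider three types.

**(A) Polynomial sign models.** There are integers $s,D\ge1$ with the following property. For all $f,g\in\mathcal F$ one can find nonzero polynomials $P_1,\dots,P_s$ of degree at most $D$ such that $\operatorname{sgn}(f-g)$ is a function of $(\operatorname{sgn}P_1,\dots,\operatorname{sgn}P_s)$.

Decision trees with at most $L\ge2$ leaves, linear splits and arbitrary leaf probabilities have $s=2L-2$ and $D=1$. Forests of fixed size are also of this type, as are ReLU networks of fixed architecture with a strictly increasing link.

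**(B) Semialgebraic models.** Here $f_z(\mathbf x)=G(u(z,\mathbf x))$. The parameter $z$ ranges over a semialgebraic set, and the score $u$ is a semialgebraic function with values in a compact interval. On that interval the link $G$ is increasing and bi-Lipschitz.

Examples are trees and forests of fixed size, and ReLU networks of fixed architecture with bounded parameters and logistic output. By the Tarski–Seidenberg theorem, every model of type (B) is of type (A).

**(C) Piecewise analytic models.** Fix a complex neighborhood of $Q$. Let $\mathcal H$ consist of the real functions on $Q$ which extend holomorphically to it with modulus at most one. Fix also $s\ge1$ and $b>0$. Each $f\in\mathcal F$ has the form

$$f(\mathbf x)=G_{v(\mathbf x)}(\mathbf x),\qquad v(\mathbf x)=\big(\mathbf 1(P_i(\mathbf x)\ge0)\big)_{i\le s},$$

where all $G_v,P_i\in\mathcal H$ and $\max_Q|P_i|\ge b$. Both the pieces and their boundaries may range over infinite-dimensional families.

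To avoid questions of measurability, we replace $\mathcal F$ by a countable subset dense in $L^1(Q)$. The letters $c,C$ denote positive constants which may change from line to line. For a vector of exponents we write $|j|=\sum_i j_i$ and $P^j=\prod_iP_i^{j_i}$.

## 2 Classification with a Distorted Training Set and Clean Patterns

Define

$$A_n(\mathbf t)=\frac1n\sum_{k=1}^n\mathbf 1(\theta_k=\omega_1)e^{\mathrm i\mathbf t\cdot\hat{\mathbf X}_k},\qquad B_n(\mathbf t)=\frac1n\sum_{k=1}^n e^{\mathrm i\mathbf t\cdot\hat{\mathbf X}_k},$$

$$H_m^f(\mathbf t)=\frac1m\sum_{k=1}^m f(\mathbf X'_k)e^{\mathrm i\mathbf t\cdot\mathbf X'_k}.$$

Their expectations are $\phi_\varepsilon\phi_{p\mu}$, $\phi_\varepsilon\phi_\mu$ and $\phi_{f\mu}$. This suggests the criterion

$$\hat\Gamma(f)=\|A_nH_m^1-B_nH_m^f\|,\tag{2.1}$$

where $\|\cdot\|$ is the $L^2$ norm for the uniform probability on $Q$. Choose $\hat f\in\mathcal F$ with $\hat\Gamma(\hat f)\le\inf_{\mathcal F}\hat\Gamma+1/n$. The rule $\psi_{n,m}$ chooses $\omega_1$ exactly when $\hat f(\mathbf x)\ge1/2$. We estimate its probability of error by

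$$\hat R=\frac1m\sum_{k=1}^m\min\{\hat f(\mathbf X'_k),1-\hat f(\mathbf X'_k)\}.$$

The quality of the rule and of its assessment are measured together by

$$\mathcal E_{n,m}=E\{R(\psi_{n,m})-R^*\}+E|\hat R-R(\psi_{n,m})|.$$

To allow for an inexact model, put

$$a=\inf_{f\in\mathcal F}\|f-p\|_{L^1(\mu)},\qquad N=\min(n,m,a^{-2}).$$

For a correct model, $N=\min(n,m)$.

**Theorem 1.** *Let $\mathcal F$ be of type (A), and let $\mu$ have a density bounded by $M$ on $Q$. Then, for every noise distribution,*

$$\mathcal E_{n,m}\le C\exp\Big(-\frac{\sqrt{\log N}}{40s^2D}\Big),\tag{2.2}$$

*where $C$ depends only on $d,s,D,M,\tau$.*

Hence a correct model is learned to accuracy $\rho$ from $\exp(O(\log^2(1/\rho)))$ observations. The exponent in (2.2) involves neither the dimension nor the noise. Section 4 shows that $\sqrt{\log N}$ is the true order. It can nevertheless be improved when the density has no deep valleys.

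**Theorem 2.** *Let $\mathcal F$ be of type (B), and let the density of $\mu$ lie between $1/M$ and $M$ on $Q$. There is $\kappa>0$, depending only on $\mathcal F$ and $M$, such that for every noise distribution*

$$\mathcal E_{n,m}\le CN^{-\kappa},\tag{2.3}$$

*where $C$ depends only on $\mathcal F,M,\tau$.*

The bound is uniform over the model. The parameter need not be identifiable, and decision regions may be arbitrarily thin. The next result dispenses with a finite-dimensional parameter.

**Theorem 3.** *Let $\mathcal F$ be of type (C), and let $\mu$ have a density bounded by $M$ on $Q$. There is $\kappa=\kappa(s)>0$ such that for every noise distribution*

$$\mathcal E_{n,m}\le C\exp(-c(\log N)^\kappa),\tag{2.4}$$

*where $c,C$ depend only on $\mathcal H,s,b,M,\tau$.*

## 3 Recovery of the Posterior from Low Frequencies

This section proves Theorems 1–3. Let $\delta(\sigma)$ be the $L^2$ norm of $\phi_\sigma$ for the uniform probability on $[-\tau,\tau]^d$. It does not exceed the total variation norm $|\sigma|(Q)$.

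### 3.1 What the Data Determine

Fix $f_0\in\mathcal F$ with $\|f_0-p\|_{L^1(\mu)}\le a+1/n$.

**Lemma 1.** *For all three types of model,*

$$E\,\delta((\hat f-f_0)\mu)\le CN^{-1/2},\qquad \mathcal E_{n,m}\le3E\|\hat f-f_0\|_{L^1(\mu)}+CN^{-1/2}.$$

*Proof.* We first show that, uniformly in $\mathbf t$,

$$E\sup_{f\in\mathcal F}|H_m^f(\mathbf t)-\phi_{f\mu}(\mathbf t)|^2\le C/m.\tag{3.1}$$

For type (A), the sets $\{f>g\}$ form a VC class of dimension bounded in terms of $d,s,D$. Suppose the subgraphs of $\mathcal F$ shatter points $(\mathbf x_k,y_k)$. Taking $f$ to realize a subset and $g$ its complement shows that the sets $\{f>g\}$ shatter the $\mathbf x_k$. So $\mathcal F$ is a VC subgraph class, and (3.1) follows from [21, Theorem 2.14.1].

For type (C), the entropy of $\mathcal H$ in the supremum norm at accuracy $u$ is $O(\log^{d+1}(1/u))$. Approximating all $G_v,P_i$ within $u$ determines $f$ within $u$ outside $\bigcup_i\{|P_i|\le2u\}$. This set has measure at most $Cu^c$, by (3.7) below. Thus the bracketing entropy of $\mathcal F$ is polylogarithmic. Now [21, Theorem 2.14.2] bounds the mean of the supremum by $C/\sqrt m$, and the Efron–Stein inequality bounds its variance by $C/m$. This gives (3.1).

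Put $\Gamma(f)=\|\phi_\varepsilon\phi_\mu\phi_{(p-f)\mu}\|$ and $\zeta=\sup_{\mathcal F}|\hat\Gamma-\Gamma|$. All factors in (2.1) have modulus at most one, so $E\zeta\le C(n^{-1/2}+m^{-1/2})$. Since $\Gamma(f_0)\le a+1/n$,

$$\|\phi_\varepsilon\phi_\mu\phi_{(\hat f-f_0)\mu}\|\le\Gamma(\hat f)+\Gamma(f_0)\le2a+3/n+2\zeta.$$

On $[-\tau,\tau]^d$ we have $|\phi_\mu|\ge\cos1>1/2$. Together with (1.2), this proves the first assertion.

The entropy bounds also hold for the functions $\min(f,1-f)$. Hence $\hat R$ is within $C/\sqrt m$ in mean of $\int\min(\hat f,1-\hat f)d\mu$. This integral is within $\|\hat f-p\|_{L^1(\mu)}$ of $R(\psi_{n,m})$. The second assertion now follows from (1.1). ∎

**Lemma 2.** *If $\sigma$ is a signed measure on $Q$ with $|\sigma|(Q)\le1$, then for every multi-index $\beta$,*

$$\Big|\int\mathbf x^\beta d\sigma\Big|\le C(d,\tau)\,\beta!\,\delta(\sigma)^{1/2}.$$

*Proof.* Write $m_\beta$ for the moment, and take any $\delta\in(0,1]$ with $\delta\ge\delta(\sigma)$. Expansion in Legendre polynomials gives $A=A(d,\tau)>1$ with the following property: each coefficient of a polynomial of degree at most $K$ is bounded by $A^K$ times its normalized $L^2$ norm on $[-\tau,\tau]^d$.

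On that cube $\phi_\sigma$ is within $1/(K+1)!$ of its Taylor polynomial of degree $K$. Therefore, for $|\beta|\le K$,

$$|m_\beta|/\beta!\le A^K\delta+A^K/(K+1)!\le A^K\delta+CA^{-K-1}.$$

For $|\beta|>K$ we have $|m_\beta|/\beta!\le d^{|\beta|}/|\beta|!\le CA^{-K-1}$. Take $K=\lfloor\log(1/\delta)/(2\log A)\rfloor$. ∎

### 3.2 A Moment without Cancellation

It remains to find a large moment of $(f-g)\mu$. Chow's argument uses a polynomial with the sign of $f-g$, but in general none exists. We shall instead weight the measure by even powers of the $P_i$, chosen so that every $|P_i|$ becomes nearly constant. Each $P_i$ then acts as a multiple of its own sign, and every function of the signs acts as a polynomial. This replaces the rational approximation of the sign function in [16], which requires the $|P_i|$ to be bounded below.

Let $Z_1,\dots,Z_s$ be random variables with $0<|Z_i|\le1$. Let $S=\Phi(\operatorname{sgn}Z_1,\dots,\operatorname{sgn}Z_s)$, where $\Phi:\{-1,1\}^s\to\{-1,1\}$. The function

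$$\Lambda(j)=\log E\prod_i|Z_i|^{j_i},\qquad j\in[0,\infty)^s,$$

is finite and convex. Put $T=4s$.

**Lemma 3.** *Let $J\ge1$ be an integer, and let the coordinates of $j^0$ be nonnegative integer multiples of $T$. Suppose that $\Lambda$ is within $J^2/4$ of an affine function on $j^0+[0,3JT]^s$. Then some multi-index $\alpha$ with $|\alpha|\le|j^0|+2JTs+s$ satisfies*

$$|E\,SZ^\alpha|\ge2^{-s-2}E|Z^\alpha|.\tag{3.2}$$

*Proof.* Let $e_i$ be the coordinate vectors, and put

$$\Delta_i(j)=\Lambda(j+Te_i)-2\Lambda(j)+\Lambda(j-Te_i).$$

Subtract the affine function, and restrict to a line in direction $e_i$ of the grid $j^0+T\{0,\dots,3J\}^s$. We obtain a convex sequence $u_0,\dots,u_{3J}$ bounded in modulus by $J^2/4$. Its second differences at $J+1,\dots,2J$ sum to

$$(u_{2J+1}-u_{2J})-(u_{J+1}-u_J)\le\frac{u_{3J}-u_{2J}}J-\frac{u_J-u_0}J\le J.$$

Thus each $\Delta_i$ has average at most one over $j^0+T\{J+1,\dots,2J\}^s$. Fix a point $j$ of this grid with $\sum_i\Delta_i(j)\le s$.

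The coordinates of $j$ are even, so $E_jW=E[WZ^j]/EZ^j$ defines an expectation. Choose $c_i>0$ so that $Y_i=Z_i/c_i$ satisfies $E_j|Y_i|^T=E_j|Y_i|^{-T}$. The common value is $e^{\Delta_i(j)/2}$. For $V_i=\max(|Y_i|,|Y_i|^{-1})$, Hölder's inequality gives

$$E_j\prod_iV_i\le\prod_i(E_jV_i^T)^{1/T}\le\exp\Big(\frac{s\log2+s/2}{4s}\Big)<\frac32.\tag{3.3}$$

Extend $\Phi$ multilinearly:

$$\Phi(y)=\sum_{v\in\{-1,1\}^s}\Phi(v)\prod_i\frac{1+v_iy_i}2=\sum_{e\in\{0,1\}^s}\Phi_ey^e,\qquad|\Phi_e|\le1.$$

When $y_i$ is replaced by $v_i=\pm1$, the vector $((1+y_i)/2,(1-y_i)/2)$ changes by $|y_i-v_i|$ in $\ell^1$ norm and becomes a coordinate vector. Expanding the tensor product of these vectors gives

$$|\Phi(y)-\Phi(v)|\le\prod_i(1+|y_i-v_i|)-1.$$

Since $1+|Y_i-\operatorname{sgn}Y_i|\le V_i$, (3.3) yields $E_j[S\Phi(Y)]\ge1/2$. So $|E_jSY^e|\ge2^{-s-1}$ for some $e$. By (3.3) we also have $E_j|Y^e|\le3/2$. Dividing these two bounds proves (3.2) for $\alpha=j+e$. ∎

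We apply the lemma as follows. Let $r=|\sigma|(Q)>0$, and let the sign of $\sigma$ be determined by the signs of functions $P_1,\dots,P_s$ with $|P_i|\le1$. Take $Z_i=P_i$ under the probability $|\sigma|/r$. Suppose that $E\log(1/|Z_i|)\le\ell$ for all $i$, where $\ell\ge1$ is an integer.

Jensen's inequality gives $-\ell|j|\le\Lambda(j)\le0$. Hence $\Lambda$ is within $6s^2J\ell$ of a constant on $[0,3JT]^s$. Lemma 3 applies with $j^0=0$ and $J=24s^2\ell$, and gives $\alpha$ with

$$|\alpha|\le193s^4\ell,\qquad\Big|\int P^\alpha d\sigma\Big|\ge2^{-s-2}r\exp(-193s^4\ell^2).\tag{3.4}$$

*Proof of Theorem 1.* Let $\sigma=(f-g)\mu$ with $f,g\in\mathcal F$ and $r=\|f-g\|_{L^1(\mu)}>0$. Normalize each $P_i$ so that the moduli of its coefficients sum to one. The Remez inequality [22] gives

$$\operatorname{vol}\{\mathbf x\in Q:|P_i|\le u\}\le C(d,D)u^{1/D}.$$

Since $|\sigma|/r$ has density at most $M/r$,

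$$E\log\frac1{|Z_i|}\le\int_0^\infty\min\Big(1,\frac Cre^{-y/D}\Big)dy\le D\log\frac1r+C.\tag{3.5}$$

The polynomial $P^\alpha$ has degree at most $D|\alpha|$, and the moduli of its coefficients sum to at most one. By Lemma 2,

$$\Big|\int P^\alpha d\sigma\Big|\le C\,(D|\alpha|)!\,\delta(\sigma)^{1/2}.\tag{3.6}$$

Combine (3.4) and (3.6) with $\ell=\lceil D\log(1/r)+C\rceil$. The factorial is $\exp(O(\ell\log2\ell))$, so

$$\log\frac1{\delta(\sigma)}\le400s^4D^2\log^2\frac1r+C.$$

Now take $f=\hat f$ and $g=f_0$. By Lemma 1 and Markov's inequality, $\delta(\sigma)\le N^{-1/4}$ outside an event of probability at most $CN^{-1/4}$. Outside that event $r\le C\exp(-\sqrt{\log N}/(40s^2D))$, and always $r\le1$. The second assertion of Lemma 1 completes the proof. ∎

### 3.3 Semialgebraic Models

A polynomial rate follows if $|\alpha|$ can be bounded independently of $r$. For this we show that, in suitable directions, $\Lambda$ is close to a piecewise affine function with boundedly many pieces.

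We use the preparation theorem [23, Theorem 2.1]. Given finitely many semialgebraic functions $h_l(\xi,y)$ on $\mathbb R^q\times\mathbb R$, there is a finite semialgebraic partition on each piece of which

$$y\ne\vartheta(\xi),\qquad h_l(\xi,y)=|y-\vartheta(\xi)|^{\lambda_l}\tilde h_l(\xi)U_l(\xi,y).$$

Here $\vartheta$ and the $\tilde h_l$ are semialgebraic, the $\lambda_l$ are rational, and $1/2<U_l<2$. By cell decomposition we may assume that each nonempty fiber of a piece is a point or an open interval on one side of $\vartheta(\xi)$. Integrating prepared functions one variable at a time is the method of [24]. Here we must also follow the dependence on the exponents.

**Lemma 4.** *Let $w(z,\mathbf x)\ge0$ be bounded and semialgebraic, and let $g_1,\dots,g_s$ be semialgebraic with values in $(0,1]$. Put $I(z,j)=\int_Qw\,g^j\,d\mathbf x$. There are a nonempty open cone $\mathcal K\subset(0,\infty)^s$ and constants $\nu,C$ with the following property. For each $z$ with $I(z,0)>0$ there are at most $\nu$ affine functions $A_l$ such that*

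$$|\log I(z,j)-\max_lA_l(j)|\le C|j|\qquad(j\in\mathcal K,\ |j|\ge C).$$

*Proof.* Write $F_1\approx F_2$ if $e^{-C|j|}F_2\le F_1\le e^{C|j|}F_2$ for all large $j$ in the current cone, uniformly in the other variables. Call a *term* any expression

$$w\,g^j\prod_{l=1}^k(1+|\log h_l|),$$

where $w\ge0$, $g_i>0$ and $h_l>0$ are semialgebraic and do not depend on $j$.

We claim that each successive partial integral is $\approx$ a finite sum of terms, after shrinking the cone. The integrand itself is a term. For the induction step, let $y$ be the next coordinate to be integrated, and let $\xi$ denote the remaining variables, including $z$. A term of the current sum is at most $e^{C|j|}$ times the true partial integral. It is therefore bounded for fixed $j$, and it vanishes for $|y|>1$.

Prepare the functions in this term. Keep only the pieces on which $w>0$ and the fibers are intervals. On such a piece $v=\log|y-\vartheta(\xi)|$ ranges over $(\log y_0,\log y_1)$, where $0\le y_0<y_1<\infty$ are semialgebraic in $\xi$. The integral over the fiber is

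$$\approx\tilde w(\xi)\tilde g(\xi)^j\int_{\log y_0}^{\log y_1}e^{\gamma(j)v}L(v)\,dv,\qquad L(v)=\prod_{l=1}^k\big(1+|\lambda_lv+\log\tilde h_l(\xi)|\big).$$

Here $\gamma$ is affine in $j$, with rational coefficients depending only on the piece. Note that $1\le L(v')\le L(v)(1+C|v-v'|)^k$.

Shrink the cone to a small neighborhood of a ray on which none of the finitely many nonzero linear parts of the functions $\gamma$ vanishes. For large $j$, each piece then falls into one of three cases.

(i) $c\le\gamma(j)\le C|j|$. Integrating from the right endpoint gives

$$\int e^{\gamma v}L\,dv\approx\min\{1,\log(y_1/y_0)\}\,y_1^\gamma L(\log y_1)\approx(1-y_0/y_1)\,y_1^\gamma L(\log y_1).$$

(ii) $-C|j|\le\gamma(j)\le-c$. Finiteness of the integral forces $y_0>0$. In the same way the integral is $\approx(1-y_0/y_1)\,y_0^\gamma L(\log y_0)$.

(iii) $\gamma\equiv0$. Again $y_0>0$. Each factor $L_l$ of $L$ is at most its larger endpoint value. Being one plus the modulus of an affine function, it exceeds a fixed fraction of that value outside an interval of relative length $1/(2k)$. Since $\log(y_1/y_0)$ is comparable to $(1-y_0/y_1)(1+\log(y_1/y_0))$, the integral is

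$$\approx(1-y_0/y_1)\big(1+\log(y_1/y_0)\big)\prod_l\big(L_l(\log y_0)+L_l(\log y_1)\big).$$

Rational powers of positive semialgebraic functions are semialgebraic. Hence every case yields a finite sum of terms in $\xi$, and the claim follows.

After $d$ steps, $I(z,j)$ is $\approx$ a sum of $\nu$ terms in $z$. For fixed $z$, the logarithm of each nonzero term is affine in $j$. The sum is within a factor $\nu$ of its largest term. ∎

*Proof of Theorem 2.* Let $z=(z_1,z_2)$ and $\sigma=(f_{z_1}-f_{z_2})\mu$, with $r=|\sigma|(Q)>0$. The sign of $\sigma$ is determined by finitely many fixed polynomials $P_i(z,\mathbf x)$. For each $z$, replace those which vanish identically in $\mathbf x$ by one, and normalize as before. The resulting functions are semialgebraic in $(z,\mathbf x)$.

Apply Lemma 4 with $w=|u(z_1,\mathbf x)-u(z_2,\mathbf x)|$ and $g_i=|P_i|$, putting $g_i=1$ on the null set where $P_i=0$. By the assumptions on $G$ and $\mu$, the density of $|\sigma|$ is comparable to $w$. Thus $\Lambda(j)=\log I(z,j)-\log r+O(1)$, and the conclusion of Lemma 4 holds for $\Lambda$.

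Fix a closed cube $Q_0\subset\mathcal K$. For large $\lambda$, the function $\Lambda$ is within $C\lambda$ of a maximum of $\nu$ affine functions on $\lambda Q_0$. One of them is maximal on a convex set containing at least a fraction $1/\nu$ of the volume. The inradius of a convex body is at least its volume divided by its surface area, and the surface area here is at most that of $\lambda Q_0$. The set therefore contains a ball of radius $c\lambda$. For large $\lambda$ this ball contains a box $j^0+[0,3JT]^s$ as in Lemma 3, with $J\ge c'\lambda$.

None of these constants depends on $z$. Fix $\lambda$ so large that $C\lambda\le(c'\lambda)^2/4$. Lemma 3 then gives $|\alpha|\le k_0$, where $k_0$ depends only on $\mathcal F$ and $M$. By (3.2), Jensen's inequality, (3.5) and (3.6),

$$c\,r^{1+Dk_0}\le\Big|\int P^\alpha d\sigma\Big|\le C\delta(\sigma)^{1/2}.$$

Lemma 1 and Jensen's inequality now give (2.3) with $\kappa=1/(4+4Dk_0)$. ∎

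### 3.4 Piecewise Analytic Models

We need a standard sublevel estimate, cf. [25]. If $P\in\mathcal H$ and $\max_Q|P|\ge e^{-L}$ with $L\ge1$, then

$$\operatorname{vol}\{\mathbf x\in Q:|P|\le u\}\le Cu^{c/L},\qquad0<u<1.\tag{3.7}$$

To see this, restrict $P$ to a segment in $Q$ starting at a maximum point of $|P|$. The restriction $g$ is holomorphic and bounded by one on a fixed neighborhood of $[0,1]$, and $|g(0)|\ge e^{-L}$. By Jensen's formula it has at most $CL$ zeros $t_l$ in a fixed smaller neighborhood. Dividing them out, and using the maximum principle and Harnack's inequality, gives $|g(t)|\ge e^{-CL}\prod_l|t-t_l|$ on $[0,1]$. Cartan's lemma then bounds the length of $\{|g|\le u\}$ by $Cu^{c/L}$. Integration in polar coordinates yields (3.7).

By Bernstein's theorem, each $P\in\mathcal H$ is within $Ce^{-cK}$ on $Q$ of a polynomial of degree at most $K$. As in Lemma 2, the moduli of the coefficients of this polynomial sum to at most $C^{K+1}$. Hence, if $|\sigma|(Q)\le1$,

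$$\Big|\int P\,d\sigma\Big|\le Ce^{-cK}+C^{K+1}K!\,\delta(\sigma)^{1/2}.\tag{3.8}$$

*Proof of Theorem 3.* Let $\sigma=(f-g)\mu$ with $r=|\sigma|(Q)>0$. The $2s$ boundary functions of $f$ and $g$ divide $Q$ into at most $4^s$ cells. On each cell $(f-g)/2$ agrees with a member $W$ of $\mathcal H$. Some of these functions may be too small for (3.7) to be useful, so we look for a gap in their sizes.

Put $L_1=L_0\log(e/r)$ and $L_{q+1}=L_q^7$, where $L_0\ge\log(1/b)$ is a large constant. For some $q\le4^s+1$, no number $\max_Q|W|$ lies in $[e^{-L_{q+1}},e^{-L_q})$. Remove from $\sigma$ the cells with $\max_Q|W|<e^{-L_{q+1}}$, and call the result $\sigma'$. Then

$$|\sigma-\sigma'|(Q)\le2e^{-L_q^7}\le r/2.$$

The sign of $\sigma'$ is determined by at most $2s+4^s$ members of $\mathcal H$, each with maximum modulus at least $e^{-L_q}$ on $Q$. By (3.7), the computation in (3.5) allows $\ell=\lceil CL_q^2\rceil$. Since $\mathcal H$ is closed under products, (3.4) gives $P\in\mathcal H$ with $|\int P\,d\sigma'|\ge\exp(-CL_q^4)$.

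Apply (3.8) with $K$ a large multiple of $L_q^4$. This gives $\delta(\sigma')\ge\exp(-CL_q^5)$, with $C$ independent of $L_0$. For $L_0$ large enough it follows that $\delta(\sigma)\ge e^{-L_{q+1}}$. Therefore

$$\log\frac1{\delta(\sigma)}\le\big(L_0\log(e/r)\big)^{1/\kappa},\qquad\kappa=7^{-(4^s+1)}.$$

Lemma 1 and Markov's inequality finish the proof as for Theorem 1. ∎

## 4 Limits on the Rate of Convergence

In this section the noise is known and normal, with covariance $v^2\mathbf I$ and density $p_\varepsilon$. Constants may depend on $v>0$. Two standard facts will be used; the method of matching moments is that of [26].

First, suppose that $\sigma$ has total variation at most one, is supported in the ball of radius $\rho$ about the origin, and annihilates all polynomials of degree at most $k$. The derivative of $p_\varepsilon$ of order $k+1$ in a unit direction has $L^1$ norm at most $v^{-k-1}\sqrt{(k+1)!}$. Taylor's formula therefore gives

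$$\|\sigma*p_\varepsilon\|_1\le(\rho/v)^{k+1}/\sqrt{(k+1)!}.\tag{4.1}$$

Second, consider two problems in which the excess risks of any fixed classifier sum to at least $r$. Suppose the laws of $(\theta,\hat{\mathbf X})$ are within total variation distance $1/(2n)$, and either $m=0$ or the problems have the same $\mu$. The laws of the full data are then within distance $1/2$. Hence every rule has expected excess risk at least $r/4$ in one of the two problems.

### 4.1 Optimality of the Rate in Theorem 1

Let $d=2$. Define $f_0=f_1=1$ on $\{x_1>1/2\}$. Elsewhere put $f_1=\mathbf 1(x_1>0,x_2>0)$ and $f_0=1-f_1$. Both functions are decision trees with four leaves.

**Theorem 4.** *Let the noise be known and normal. For every large $n$ there is a distribution $\mu$ on $[-1,1]^2$, with density at most one, such that every rule $\psi$, for every $m$ and even if it knows $\mu$, satisfies*

$$\max_{p\in\{f_0,f_1\}}E\{R(\psi)-R^*\}\ge c\exp(-24\sqrt{\log n}).$$

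For trees with four leaves in the plane, densities bounded by one, normal noise and $m\ge n$, the minimax excess risk is thus $\exp(-\Theta(\sqrt{\log n}))$. In particular, the lower bound on the density in Theorem 2 cannot be omitted.

The obstruction is the one discovered by Minsky and Papert [17] for the intersection of two halfspaces. The first step below is a dual form of the logarithmic degree bound of Sherstov [19], which sharpened [18]. We give a direct proof.

*Proof.* Let $k=\lceil\sqrt{\log n}\rceil$. For $\alpha\in\{0,\dots,k\}^2$ put $\mathbf z_\alpha=(400^{\alpha_1},400^{\alpha_2})$. Obtain $\mathbf z'_\alpha$ by giving its coordinates the signs

- $(-,+)$ if $\alpha_1$ is even;
- $(+,-)$ if $\alpha_1$ is odd and $\alpha_2$ is even;
- $(-,-)$ if both are odd.

Then $\mathbf z'_\alpha$ lies outside the positive quadrant, and $(\mathbf z'_\alpha)^\alpha=\mathbf z_\alpha^\alpha$. Define square matrices by

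$$B_{\beta\alpha}=20^{-\|\alpha\|_2^2-\|\beta\|_2^2}\,\mathbf z_\alpha^\beta=20^{-\|\alpha-\beta\|_2^2},\qquad B'_{\beta\alpha}=20^{-\|\alpha\|_2^2-\|\beta\|_2^2}(\mathbf z'_\alpha)^\beta.$$

Both have unit diagonal. Their absolute row sums off the diagonal are at most $(\sum_{l\in\mathbb Z}20^{-l^2})^2-1<1/4$. By the Neumann series, the solutions of $Bu=\mathbf 1$ and $B'u'=\mathbf 1$ have all entries in $[2/3,4/3]$. Hence the measure with masses $20^{-\|\alpha\|_2^2}u_\alpha$ at $\mathbf z_\alpha$ and $-20^{-\|\alpha\|_2^2}u'_\alpha$ at $\mathbf z'_\alpha$ annihilates all polynomials of degree at most $k$. It is positive on the positive quadrant and negative elsewhere.

Put $h=400^{-2k}$. Dilate this measure by $h$, convolve it with the uniform distribution on $(-h,h)^2$, and scale it to total variation $r=h^2$. The resulting measure $\sigma$ has the same sign and moment properties. Its density is at most $1/4$ in modulus, and it is supported in the ball of radius $3\cdot400^{-k}$.

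Let $\mu$ be $|\sigma|$ plus mass $1-r$ spread uniformly on $(1/2,1]\times[-1,1]$. Its density is at most one, and $(f_1-f_0)\mu=\sigma$. Both Bayes risks vanish, and the two risks of any classifier sum to at least $r$. By (4.1), the distance between the laws of one training pair is at most

$$(3\cdot400^{-k}/v)^{k+1}\le e^{-k^2}/2\le1/(2n)$$

for large $n$. Finally, $r=400^{-4k}\ge c\exp(-24\sqrt{\log n})$. ∎

### 4.2 The Need for Clean Patterns and for Structure

Neither of our two departures from the setting of [1] removes the logarithmic barrier on its own. Part (a) below is related to the logarithmic lower bounds for support estimation in [27].

**Theorem 5.** *Let $d=1$, and let the noise be known and normal. For large $n$, the minimax excess risk is at least $c(\log\log n/\log n)^2$ in each of the following cases:*

*(a) $m=0$, the posterior is a threshold $\mathbf 1(x\ge z)$, and the density lies between $1/5$ and $1$ on $[-1,1]$;*

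*(b) $m$ is arbitrary, $\mu$ is known to be uniform, and the posterior is any twice differentiable function with $|p''|\le1$.*

*Proof.* Let $k=\lceil3\log n/\log\log n\rceil$. For $\rho=1$ and large $n$, the right side of (4.1) is at most $1/(2n)$. It therefore suffices to find two problems whose class measures have equal moments up to order $k$, and whose excess risks sum to at least $ck^{-2}$.

(a) Put $r=1/(3(k+1)^2)$. Let $P$ be a polynomial of degree at most $k$, and let $I$ be an interval of length at least one. The Legendre expansion gives $\max_I|P|^2\le(k+1)^2\int_IP^2$, and hence $\max_I|P|\le(k+1)^2\int_I|P|$. Taking $I=[0,1]$ and $I=[-1,r]$ yields

$$\int_0^r|P|\le\frac12\int_r^1|P|,\qquad\int_0^r|P|\le\frac12\int_{-1}^0|P|.$$

By the Hahn–Banach theorem there are functions $g_+$ on $[r,1]$ and $g_-$ on $[-1,0]$, bounded in modulus by $1/2$, with the same moments up to order $k$ as $\mathbf 1_{[0,r]}$. Let the joint densities for the classes $\omega_1$ and $\omega_2$ be $1/(2+r)$ times

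$$\big(\mathbf 1_{[0,1]},\ (1+g_-)\mathbf 1_{[-1,0]}\big)\qquad\text{or}\qquad\big((1+g_+)\mathbf 1_{[r,1]},\ \mathbf 1_{[-1,r]}\big).$$

Both problems satisfy (a), and their moments agree class by class. They assign opposite labels to $[0,r]$, which has probability $r/(2+r)$ in each.

(b) Divide $[-1,1]$ into $2k+2$ equal intervals. On each put a smooth bump $0\le b_l\le1/2$ with $|b_l''|\le1$ and $\int b_l\ge ck^{-3}$. Consider the vectors $y\in[-1,1]^{2k+2}$ for which $\sum y_lb_l$ annihilates the polynomials of degree at most $k$. They form a nonempty polytope, and any vertex of it has at least $k+1$ coordinates equal to $\pm1$. For such a vertex take $p_\pm=1/2\pm\sum y_lb_l$. The excess risks sum to $2\int|\sum y_lb_l|\,d\mu\ge ck^{-2}$. ∎

## 5 Concluding Remarks

For structured posteriors and bounded feature densities on a cube, clean unlabeled patterns permit classification and error assessment at rates faster than any power of $1/\log N$. No knowledge of the additive noise and no bandwidth are required. In this setting the improvement conjectured in [1] does occur. With more than two classes, the same rates for the excess risk follow by estimating each posterior separately, provided each lies in a model of the corresponding type.

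Several questions remain open. The minimization of (2.1) is generally nonconvex, and we have not addressed its computational cost. The best constant in the exponent of (2.2) is unknown, as are the best exponents $\kappa$ in (2.3) and (2.4). It would also be useful to treat unbounded features, and noise whose distribution depends on the pattern.

## References

1. M. Pawlak and D. Siu, Pattern classification with noisy features, *Advances in Pattern Recognition*, Lecture Notes in Computer Science, **1451**, Springer, 1998.
2. G. Lugosi, Pattern classification from distorted sample, *Problems of Control and Information Theory*, **20**, 1991.
3. J. Fan and Y.K. Truong, Nonparametric regression with errors in variables, *Ann. Statistics*, **21**, pp. 1900–1925, 1993.
4. S. Loustau and C. Marteau, Minimax fast rates for discriminant analysis with errors in variables, *Bernoulli*, **21**, pp. 176–208, 2015.
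5. S. Loustau and C. Marteau, Noisy classification with boundary assumptions, arXiv:1307.3369, 2013.
6. M.-L. Taupin, Semi-parametric estimation in the nonlinear structural errors-in-variables model, *Ann. Statistics*, **29**, pp. 66–93, 2001.
7. Y. Hu and G. Ridder, Estimation of nonlinear models with mismeasured regressors using marginal information, *J. Applied Econometrics*, **27**, pp. 347–385, 2012.
8. *Learning with erasures*, preprint, arXiv:2612.39885.
9. A. Meister, Deconvolving compactly supported densities, *Math. Methods of Statistics*, **16**, pp. 63–76, 2007.
10. E. Gassiat, S. Le Corff and L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, *Ann. Statistics*, **50**, pp. 303–323, 2022.
11. C.K. Chow, On the characterization of threshold functions, *Proc. Symp. Switching Circuit Theory and Logical Design*, pp. 34–38, 1961.
12. I. Diakonikolas, D.M. Kane and A. Stewart, Learning geometric concepts with nasty noise, arXiv:1707.01242, 2017.
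13. I. Diakonikolas and D.M. Kane, Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications), arXiv:1811.03491, 2018.
14. M. Putinar, Superresolution of principal semi-algebraic sets, arXiv:2008.05595, 2020.
15. J.-B. Lasserre and M. Putinar, Reconstruction of algebraic-exponential data from moments, arXiv:1401.6831, 2014.
16. R. Beigel, N. Reingold and D. Spielman, PP is closed under intersection, *J. Computer and System Sciences*, **50**, pp. 191–202, 1995.
17. M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.
18. R. O'Donnell and R.A. Servedio, New degree bounds for polynomial threshold functions, *Combinatorica*, **30**, pp. 327–358, 2010.
19. A.A. Sherstov, The intersection of two halfspaces has high threshold degree, *SIAM J. Computing*, **42**, pp. 2329–2374, 2013.
20. L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
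21. A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
22. Yu.A. Brudnyi and M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izvestija*, **7**, pp. 345–356, 1973.
23. L. van den Dries and P. Speissegger, O-minimal preparation theorems, *Model Theory and Applications*, Quaderni di Matematica, **11**, pp. 87–116, 2002.
24. G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.*, **44**, pp. 884–888, 2000.
25. A. Brudnyi, Local inequalities for plurisubharmonic functions, *Ann. of Math.*, **149**, pp. 511–533, 1999.
26. O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, pp. 221–253, 1999.
27. V.-E. Brunel, J.M. Klusowski and D. Yang, Estimation of convex supports from noisy measurements, *Bernoulli*, **27**, pp. 772–793, 2021.
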